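# Efficient Estimation of Individual Coefficients in a Dyadic Link Formation Model with an Unknown, Possibly Discontinuous Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only links are observed, a dyadic model explains them by the sum of two individual coefficients and an error of unknown distribution. Stephan (2024) states that, for dense networks and smooth error distributions, the normalised coefficients can be estimated as precisely as by matching degrees with the distribution known. I prove a stronger result without smoothness. If the coefficients are spread over an interval, the error distribution need only have an almost everywhere positive derivative, and it may jump. The average degree may diverge arbitrarily slowly. A single rank correlation estimator then attains the information bound of a researcher who knows both the error distribution and everybody else's coefficient. Where the information is infinite, it converges faster than the parametric rate. For clustered coefficients, I give a necessary and sufficient condition on their support. If it holds, the estimator is efficient. If it fails, no estimator is consistent throughout any neighbourhood of the truth.

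## 1 Introduction

Many network datasets record who is linked to whom and nothing else. A natural model for such data gives each of $N$ individuals a popularity coefficient $\eta_i$ and lets $i$ and $j$ link with probability $F(\eta_i+\eta_j)$. Economic theory rarely specifies the cumulative distribution function (CDF) $F$. It is therefore important to know how much precision is lost by leaving it unspecified.

Stephan (2024) combines the kernel method of Klein and Spady (1993) with one degree equation per individual. The main result of that paper states that the normalised estimates converge at rate $\sqrt N$, to the limit they would have if $F$ were known. The network is dense, $F$ is continuously differentiable, and the argument expands conditional densities to fourth order. I strengthen this result in four respects.

1. **Smoothness.** The error distribution may have atoms, a singular part, or an unbounded and nowhere continuous density. Its derivative must be positive almost everywhere on the range of the index.
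2. **Sparsity.** The average degree need only diverge.
3. **Efficiency.** Matching degrees is generally inefficient even when $F$ is known. My estimator attains the full information bound, for each individual and in mean square over all individuals.
4. **Support.** The assumptions of Stephan (2024) admit clustered populations whose coefficients are not identified, so some further condition is needed. I find the exact condition and call it rigidity.

The estimator sorts individuals into many types, according to how many links they have to more and less popular partners. The types are fine enough to lose no information asymptotically, yet far fewer than $N$. They are then placed on the real line by maximising a rank correlation over links that have not yet been used. Neither $F$ nor its derivative is ever estimated.

The paper adds to the literature on individual coefficients in dyadic models. For known $F$, asymptotic theory is given by Chatterjee, Diaconis and Sly (2011), Yan and Xu (2013) and Yan, Qin and Wang (2016). Feng, Jin, Tian and Yan (2026) treat very sparse logistic models. For unknown $F$, Gao (2020) proves identification when the coefficients fill the line or an interval. Candelaria (2020) and Qu, Chen, Yan and Chen (2024) use a special regressor, which is unavailable here. Yamasaki (2026) proposes an isotonic algorithm for the related paired comparison model. Horowitz and Mammen (2007) study additive models with a smooth unknown link and observed regressors. The closest result in spirit is that of Stone (1975), who estimates a centre of symmetry efficiently without regularity conditions. I know of no earlier result of that kind for networks.

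Several tools are borrowed. The rank criterion is due to Han (1987) and Cavanagh and Sherman (1998). Discretising heterogeneity in a first step follows Bonhomme, Lamadon and Manresa (2022). Lemma 1 combines the stability argument of Hyers (1941) with the self-correction idea of Blum, Luby and Rubinfeld (1993). Arias-Castro (2017) uses related stability results to recover coordinates from exact ordinal data. Lemma 2 uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995), and Lemma 3 uses the variational view of Fisher information in Huber (1964).

Section 2 sets out the model and Section 3 treats identification. Sections 4 and 5 define the estimator and its normalisation. Section 6 contains the main theorem, and Section 7 compares it with degree matching. Section 8 concludes. The remaining proofs are in the Appendix.

## 2 Model and Assumptions

**Assumption 1: The Individual Coefficients**

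- 1.1 The coefficients $\eta_1,\dots,\eta_N$ are independent draws from a law $\mu$ with bounded density $f_\eta$ and variance $\sigma_\eta^2$.
- 1.2 The set $S=\{f_\eta>0\}$ is bounded and open, and $f_\eta$ is continuous on $S$.

Write $\mathcal X=[\inf S,\sup S]$, and let $\mathcal V=\mathcal X+\mathcal X$ be the range of the index.

**Assumption 2: The Network**

- 2.1 The indicators $g_{ij}=g_{ji}$ are observed, with $g_{ii}=0$. Given the coefficients, they are independent across pairs and
$$P(g_{ij}=1\mid\eta)=\rho\,F(\eta_i+\eta_j).$$
- 2.2 The unknown factor $\rho=\rho_N\in(0,1]$ converges to some $\rho_\infty\in[0,1]$, and $d=N\rho\to\infty$.

**Assumption 3: The Noise Component**

- 3.1 $F$ is a CDF. Its derivative $f$, which exists almost everywhere by monotonicity, is positive almost everywhere on $\mathcal V$.
- 3.2 If $S$ has infinitely many components, then $F$ is absolutely continuous on $\mathcal V$ with $f\in L^2(\mathcal V)$.

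Neither $f_\eta$ nor $F$ depends on $N$. Assumption 3.2 is void when $S$ is a finite union of intervals. The setting of Stephan (2024) has $\rho=1$, continuous $f_\eta$ and continuously differentiable $F$. It is covered once the invertibility of $F$ used there is read as Assumption 3.1. If $d$ stayed bounded, a positive share of individuals would be isolated and could not be told apart.

**Notation: Vectors and Rates**

Put $\delta=d^{-1/2}$. For $x\in\mathbb R^N$, let $\|x\|^2=N^{-1}\sum_ix_i^2$, let $\bar x$ be the mean, and let $s_x=\|x-\bar x\|$. The standardised vector is $\tilde x=(x-\bar x)/s_x$. The Lebesgue measure of $J\subset\mathbb R$ is $|J|$.

## 3 Identification

Location and scale are never identified. If $S$ has several components, it may also be possible to shift them separately and absorb the change in $F$. The next definition rules this out.

**Definition 1.** The set $S$ is **rigid** if the constants are the only locally constant functions $c:S\to\mathbb R$ for which $c(x)+c(y)$ depends only on $x+y$.

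Every interval is rigid. For components $J_1,J_2,\dots$, the definition concerns a linear system: $c_k+c_l=c_m+c_n$ whenever $J_k+J_l$ meets $J_m+J_n$. In particular, two intervals form a rigid set exactly when the gap between them is shorter than the longer interval.

For example, let $F$ be logistic and let $f_\eta$ be continuous with $S=(0,1)\cup(3,4)$. The index lies in $(0,2)\cup(3,5)\cup(6,8)$. Shifting the second cluster by a small $t$ moves these three intervals by $0$, $t$ and $2t$. A smooth increasing change of the argument of $F$ undoes the movement. Both models satisfy the assumptions of Stephan (2024) and generate the same networks, but their normalised coefficients differ.

For the general statement, let $\mathcal N_\epsilon$ consist of the pairs $(f_\eta^\dagger,F^\dagger)$ that satisfy Assumptions 1 and 3 together with
$$\{f_\eta^\dagger>0\}\subset S,\qquad \int|f_\eta^\dagger-f_\eta|+\int|F^\dagger-F|<\epsilon .$$
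Call an estimator $T$ consistent if $\|T-\tilde\eta\|\to0$ in probability.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $S$ is not rigid, every $\mathcal N_\epsilon$ contains two pairs that generate the same law of the network, and no estimator is consistent at both.*

*(b) If $S$ is rigid and $\epsilon$ is small enough, then $\{f^\dagger_\eta>0\}$ is rigid for every pair in $\mathcal N_\epsilon$.*

Rigidity also makes identification stable, with no loss of rate.

**Lemma 1.** *Let $S$ be rigid and let $X,Y$ be independent with law $\mu$. Let $h_n,H_n$ be measurable functions, each $h_n$ bounded, such that $h_n(X)+h_n(Y)-H_n(X+Y)\to0$ in probability. Then $h_n(X)-\alpha_nX-\beta_n\to0$ in probability for some numbers $\alpha_n,\beta_n$.*

## 4 Estimation

### 4.1 The Types

Let $D$ be the largest power of two not exceeding the observed average degree, with $D=1$ if that degree is below one. Put $K=3+\lfloor\sqrt{\log D}\rfloor$. Renumber the individuals at random and divide them into folds $A_1,\dots,A_K$ whose sizes differ by at most one. For each fold $A$, proceed as follows.

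1. For $j\notin A$, let $\deg_j$ count the links of $j$ to individuals outside both $A$ and the fold of $j$. Give $j$ the label $\min\{K-1,\lfloor\sqrt K\deg_j/D\rfloor\}$.
2. For $i\in A$, count the links of $i$ to the individuals of each label. Round each of these $K$ counts down to a multiple of $\sqrt D/K^2$.

The **type** of $i$ consists of its fold and its rounded counts. Types depend only on links between different folds.

### 4.2 The Estimator

Draw a pair $a=(i,j)$ by choosing $i$ uniformly from the sample and $j$ uniformly from the fold of $i$, with $j=i$ allowed. Let $b$ be an independent copy of $a$. I write $\mathbb P_N$ and $\mathbb E_N$ for probabilities and averages over these draws. Put $g_a=g_{ij}$ and, for any vector $x$, put $x_a=x_i+x_j$. Define
$$r_a(\phi)=\mathbb E_N[\operatorname{sgn}(\phi_a-\phi_b)\mid a],\qquad Q(\phi)=\mathbb E_N[g_a\,r_a(\phi)].$$

Let $\mathcal T$ be the set of standardised vectors that are constant on types. A pilot $\check\eta$ maximises $Q(\phi)-\sqrt D\,\|\phi\|_\infty/N$ over $\mathcal T$, up to a tolerance of $N^{-2}$. Its only purpose is to find the range of the coefficients. The estimator is
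$$\hat\eta\in\arg\max\{Q(\phi):\ \phi\in\mathcal T,\ \|\phi\|_\infty\le\|\check\eta\|_\infty+1\}.\tag{1}$$
The maximum exists because $Q$ takes finitely many values. Choices among maximisers follow any fixed measurable rule, applied after the renumbering.

## 5 Normalisation or Standardisation

The estimator targets the standardised coefficients $\tilde\eta$. Since $Q(-\phi)=-Q(\phi)$, the criterion distinguishes an ordering from its reverse, and no sign correction is needed.

One may instead normalise two individuals, chosen in advance, to zero and one. The target is then $\pi_i=(\eta_i-\eta_1)/(\eta_2-\eta_1)$, and its estimate $\hat\pi_i$ is the same function of $\hat\eta$. Both choices are covered below. I make no claim about the variant in Stephan (2024) that selects the two individuals by their extreme degrees.

## 6 Consistency and Asymptotic Normality

### 6.1 The Main Result

Suppose that $F$, $\rho$ and all coefficients except $\eta_i$ were known. The score for $\eta_i$ and the scaled information would be
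$$\xi_i=\sum_{j\ne i}\frac{f(\eta_i+\eta_j)\,\{g_{ij}-\rho F(\eta_i+\eta_j)\}}{F(\eta_i+\eta_j)\{1-\rho F(\eta_i+\eta_j)\}},\qquad I_\rho(x)=\int\frac{f(x+y)^2\,\mu(dy)}{F(x+y)\{1-\rho F(x+y)\}}.$$
Set $I_\rho(x)=\infty$ if the measure $dF$ is not absolutely continuous on $x+S$. Write $I=I_{\rho_\infty}$ and $\bar v=E[1/I(\eta_1)]$, with $1/\infty=0$. The infeasible efficient estimate is
$$\eta_i^*=\eta_i+\frac{\xi_i}{d\,I_\rho(\eta_i)},$$
with $\eta_i^*=\eta_i$ when the information is infinite.

**Theorem 2.** *Let Assumptions 1–3 hold and let $S$ be rigid. Then the estimator (1) satisfies*
$$\frac dN\sum_{i=1}^N\Big(\hat\eta_i-\frac{\eta_i^*-\bar\eta}{s_\eta}\Big)^2\ \overset p\longrightarrow\ 0 .$$

**Corollary 1.** *Under the same conditions:*

*(a) For fixed $n$, jointly with $\eta_1,\dots,\eta_n$,*
$$\Big(\sqrt d\,(\hat\eta_i-\tilde\eta_i)\Big)_{i\le n}\ \Rightarrow\ \Big(\frac{\zeta_i}{\sigma_\eta\sqrt{I(\eta_i)}}\Big)_{i\le n},$$
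*where the $\zeta_i$ are standard normal and independent of each other and of the coefficients. For $i\ge3$, the limit of $\sqrt d(\hat\pi_i-\pi_i)$ is, given the coefficients, centred normal with variance*
$$\frac1{(\eta_2-\eta_1)^2}\Big(\frac1{I(\eta_i)}+\frac{(1-\pi_i)^2}{I(\eta_1)}+\frac{\pi_i^2}{I(\eta_2)}\Big).$$

*(b) $d\,\|\hat\eta-\tilde\eta\|^2\to\bar v/\sigma_\eta^2$ in probability.*

*(c) If $v<\bar v/\sigma_\eta^2$, no estimator $T$ has $d\,\|T-\tilde\eta\|^2\le v$ with probability tending to one. This holds even if $T_i$ may use $F$, $f_\eta$, $\rho$ and all $\eta_j$ with $j\neq i$.*

If $F$ jumps anywhere in $\eta_i+S$, the information is infinite and the error in (a) is $o_p(d^{-1/2})$. Theorems 1 and 2 together give the following equivalence.

**Corollary 2.** *Under Assumptions 1–3, the following are equivalent:*

1. *$S$ is rigid.*
2. *Some estimator is consistent at every point of some $\mathcal N_\epsilon$.*
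3. *The estimator (1) is efficient, in the sense of Theorem 2, at every point of some $\mathcal N_\epsilon$.*

### 6.2 Proof of Theorem 2

The average degree divided by $d$ converges in probability to a positive constant. With probability tending to one, $D$ therefore equals one of three deterministic sequences of order $d$. It suffices to treat each of them, so I take $D$, $K$ and the folds as nonrandom. Note that $K\to\infty$ and $K=O(\sqrt{\log N})$.

Let $\theta_i$ be the average true coefficient in the type of $i$, and put $e=\eta-\theta$. The first two lemmas show that $\theta$ is efficient.

**Lemma 2.** *Let $T\in\mathcal X$ be a possibly randomised function of the network and of $(\eta_j)_{j\ne i}$, with $E(T-\eta_i)^2=O(\delta^2)$. Then*
$$d\,E(T-\eta_i)^2=\bar v+d\,E(T-\eta_i^*)^2+o(1).$$

**Lemma 3.** *(a) With probability tending to one, the number $N_T$ of types is at most $N^{0.6}$.*

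*(b) Uniformly in $i$, $E(\theta_i-\eta_i^*)^2=o(\delta^2)$ and $Ee_i^4=O(\delta^4)$.*

*(c) $d\,\|\eta^*-\eta\|^2\to\bar v$ in probability.*

*(d) There are $\gamma_N=o(\delta)$ and $p_N\to0$ such that, with probability tending to one, the sample has the following property. In each fold, a uniformly drawn member $i$ can be coupled with a variable $X\sim\mu$ so that the probability of $|\theta_i-X|>\gamma_N$, averaged over folds, is at most $p_N$.*

The next two lemmas show that the rank criterion recovers $\theta$. Let $G(v)=\int_{-\infty}^v\min(f,1)$. Measure the disagreement between $\phi$ and $\theta$ by
$$\chi_{ab}=|\operatorname{sgn}(\theta_a-\theta_b)-\operatorname{sgn}(\phi_a-\phi_b)|,$$
$$R_a=\mathbb E_N\big[\,|G(\theta_a)-G(\theta_b)|\,\chi_{ab}\mid a\big],\qquad R(\phi)=\mathbb E_NR_a .$$

**Lemma 4.** *Uniformly over $\phi\in\mathcal T$,*
$$\rho^{-1}\{Q(\theta)-Q(\phi)\}\ \ge\ \tfrac12R(\phi)-o_p(\delta)\,\big(\|\phi-\tilde\theta\|+\delta\big).$$

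**Lemma 5.** *Let $S$ be rigid. Let $\phi\in\mathcal T$ and $\epsilon\in[\delta,3]$ be random, with $\|\phi\|_\infty=O_p(1)$ and $R(\phi)=o_p(\epsilon^2)$. Then $\|\phi-\tilde\theta\|=o_p(\epsilon)$.*

To prove the theorem, note that $\tilde\theta\in\mathcal T$ and $Q(\tilde\theta)=Q(\theta)$. Averaging within types gives $\bar\theta=\bar\eta$ and $s_\theta^2=s_\eta^2-\|e\|^2=s_\eta^2-O_p(\delta^2)$. By Lemma 3(b),
$$\|\tilde\theta-(\eta^*-\bar\eta)/s_\eta\|=o_p(\delta).\tag2$$
Also, $\|\tilde\theta\|_\infty\le B_0+o_p(1)$, where $B_0=\sup_{x\in S}|x-E\eta_1|/\sigma_\eta$.

Comparing the pilot with $\tilde\theta$ and using Lemma 4 gives
$$\tfrac12R(\check\eta)+(\sqrt D/d)\big(\|\check\eta\|_\infty-\|\tilde\theta\|_\infty\big)\le o_p(\delta).$$
Since $\sqrt D/d$ is of order $\delta$, it follows that $\|\check\eta\|_\infty\le B_0+o_p(1)$ and $R(\check\eta)=o_p(1)$. Lemma 5 with $\epsilon=1$ shows that the pilot is consistent. For every $B<B_0$, the share of individuals with $|\tilde\eta_i|>B$ has a positive limit. Hence $\|\check\eta\|_\infty\to B_0$ in probability.

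Thus $\tilde\theta$ is feasible in (1) with probability tending to one, and $\|\hat\eta\|_\infty=O_p(1)$. Put $\epsilon=\|\hat\eta-\tilde\theta\|+\delta$. Lemma 4 gives $R(\hat\eta)=o_p(\delta\epsilon)=o_p(\epsilon^2)$. Lemma 5 then gives $\|\hat\eta-\tilde\theta\|=o_p(\epsilon)$, which forces $\|\hat\eta-\tilde\theta\|=o_p(\delta)$. Together with (2), this proves Theorem 2. ∎

## 7 Comparison to Degree Matching

Take $\rho=1$ and a continuously differentiable $F$. Solving the degree equation of an individual with coefficient $x$, when everything else is known, gives the asymptotic variance
$$\frac{\int F(x+y)\{1-F(x+y)\}\,\mu(dy)}{\{\int f(x+y)\,\mu(dy)\}^2}.$$
By the Cauchy–Schwarz inequality, this is at least $1/I(x)$. Equality holds only if $f/\{F(1-F)\}$ is constant on $x+S$, as it is for logistic errors. In every other case, the estimator (1) is strictly more precise without knowing $F$ than degree matching is with $F$ known.

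## 8 Conclusion

On a rigid support, ignorance of the error distribution costs nothing at the parametric scale, even when that distribution is discontinuous and the network is sparse. Without rigidity, consistent estimation fails in every neighbourhood of the truth.

The results are asymptotic for each fixed $(f_\eta,F)$, and I have not studied performance in small samples. The optimisation in (1) is nonconvex, and I do not claim that it can be solved in polynomial time. Standard errors and the exact rate under infinite information are also left open.

## 9 Appendix

Constants $C$ do not depend on $N$. Dependence on a weight function $w$ or a small parameter $\kappa$ is shown by a subscript.

### 9.1 Identification

**Proof of Lemma 1.** Lebesgue measure on $S^2$ is finite and equivalent to $\mu\otimes\mu$. So there are positive $\epsilon_n\to0$ such that $|h_n(x)+h_n(y)-H_n(x+y)|\le\epsilon_n$ outside a subset of $S^2$ of area $\epsilon_n$. Fix an open interval $J$ and $r>0$ with $J+[0,r]\subset S$.

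For $t\in[0,r]$, compare the points $(x+t,y)$ and $(x,y+t)$, where $x\in S\cap(S-t)$ and $y\in J$. By Fubini's theorem, some $y\in J$ has the following property. With $L(t)=h_n(y+t)-h_n(y)$,
$$|h_n(x+t)-h_n(x)-L(t)|\le2\epsilon_n\tag3$$
for all $x\in S\cap(S-t)$ outside a set of measure $2\epsilon_n/|J|$.

Let $n$ be so large that $6\epsilon_n<|J|^2$. For $s,t\ge0$ with $s+t\le r$, some $x\in J$ satisfies (3) for all three increments among $x$, $x+s$ and $x+s+t$. Hence $|L(s+t)-L(s)-L(t)|\le6\epsilon_n$.

Put $\alpha_n=L(r)/r$, $L_0(t)=L(t)-\alpha_nt$ and $M=\sup|L_0|<\infty$. For $t\le r/2$ we have $|L_0(t)|\le M/2+3\epsilon_n$. For $t>r/2$ we have $|L_0(t)|\le|L_0(r-t)|+6\epsilon_n$. Therefore $M\le18\epsilon_n$.

Cover $S$ by finitely many nonempty open subsets $O_p$ of diameter at most $r$. Integrating over $t$ shows that $h_n(x)-h_n(x')-\alpha_n(x-x')\to0$ in measure on $O_p^2$. So there are constants $c_{n,p}$ with $h_n(x)-\alpha_nx-c_{n,p}\to0$ in measure on $O_p$. Since $1_{O_p}*1_{O_q}>0$ on $O_p+O_q$, also $H_n(z)-\alpha_nz-c_{n,p}-c_{n,q}\to0$ in measure on that set.

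It follows that $\Lambda c_n\to0$, where the fixed linear map $\Lambda$ has the coordinates
$$c_p+c_q-c_{p'}-c_{q'}\quad\text{for all indices with }(O_p+O_q)\cap(O_{p'}+O_{q'})\ne\emptyset .$$
A vector in the kernel of $\Lambda$ has $c_p=c_q$ whenever $O_p$ meets $O_q$. It thus defines a function as in Definition 1, and is constant by rigidity. In finite dimensions, $\Lambda c_n\to0$ implies that the distance from $c_n$ to the kernel vanishes. This supplies $\beta_n$. ∎

**Proof of Theorem 1.** (a) Let $c$ be nonconstant and locally constant, with $c(x)+c(y)=H(x+y)$. Then $H$ is locally constant on $S+S$. Choose a finite union $S_1$ of open intervals with disjoint closures in $S$, such that $\mu(S_1)$ is close to one and $c$ is nonconstant on $S_1$. Multiplying $H$ by a cutoff gives a smooth $H_1$, compactly supported in $S+S$, that equals $H$ on $S_1+S_1$.

In the first model, draw $\eta_i$ from $\mu(\cdot\mid S_1)$ and keep $F$. In the second, use $\eta_i+t\,c(\eta_i)$ and $F\circ(\mathrm{id}+tH_1)^{-1}$. For small $t\neq0$, both lie in $\mathcal N_\epsilon$, and all linking probabilities coincide. Since $x+t\,c(x)$ is not affine on $S_1$, the distance between the two standardised vectors has a positive limit. No estimator can approach both.

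(b) Let $S_1=\{f_\eta^\dagger>0\}$. Then $\mu(S\setminus S_1)<\epsilon$, so $|S\setminus S_1|$ is uniformly small for small $\epsilon$. Let $c$ be a function on $S_1$ as in Definition 1, and take $J$, $r$ and $O_p$ from the previous proof.

The difference $c(x+t)-c(x)$ has a single value $L(t)$ on $S_1\cap(S_1-t)$. If $3|S\setminus S_1|<|J|$ and $s+t\le r$, some $x\in J$ has $x,x+s,x+s+t\in S_1$. So $L$ is additive on $[0,r]$. It vanishes near zero, and therefore on all of $[0,r]$. Hence $c$ is constant on each $O_p\cap S_1$.

Removing a set of sufficiently small measure leaves each $O_p$ nonempty and preserves the finitely many overlaps that define $\Lambda$. The values of $c$ therefore lie in the kernel of $\Lambda$, so they are equal. ∎

### 9.2 Preliminaries

By Assumption 3.1, $0<F<1$ in the interior of $\mathcal V$. That interior contains the compact set $x+\bar S$ for each $x\in S$. The function $x\mapsto\int f(x+y)\mu(dy)$ is continuous and positive on $\mathcal X$. Let $c_1>0$ be its minimum. Then $I_\rho\ge c_1^2$, and the continuous function $m(x)=\int F(x+y)\mu(dy)$ has slope at least $c_1$ on $\mathcal X$.

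Let $\Sigma$ be the closed set of points of $\mathcal V$ that have no neighbourhood in $\mathcal V$ on which $F$ is absolutely continuous with square integrable derivative. Define the open sets
$$S_\infty=S\cap(\Sigma-S),\qquad S_0=S\setminus(\Sigma-\bar S).$$
They exhaust $S$ up to finitely many points. Indeed, by Assumption 3.2, either $\Sigma$ is empty or $S$ is a finite union of intervals. In the second case, $\Sigma-S$ is also a finite union of intervals, and its closure is $\Sigma-\bar S$.

On $S_\infty$ the information is infinite. On $S_0$ it is finite and continuous, being locally a convolution of an integrable function with a bounded one. Moreover, $I_\rho\to I$ uniformly on compact subsets of $S_0$.

Put $\ell=N^{-2/3}=o(\delta)$, and let $\mu_k$ be the empirical law of the coefficients in fold $k$. Let $\mathcal A$ be the event that all $\eta_i$ lie in $S$ and that
$$\tfrac12\mu(J)-\ell\le\mu_k(J)\le2\mu(J)+\ell\quad\text{for all folds $k$ and all intervals }J.\tag4$$
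Chernoff bounds on $\lceil4/\ell\rceil$ intervals of equal $\mu$-mass give $P(\mathcal A^c)=o(N^{-2})$. On $\mathcal A$, for every vector $x$, every $z$ and every $s\ge0$,
$$\mathbb P_N\big(|\eta_a-z|\le s+|x_i|+|x_j|\big)\le C(s+\|x\|+\ell).\tag5$$
To see this, assume by symmetry that $|x_j|\le|x_i|$, condition on $i$, and apply (4) to $j$.

### 9.3 The Information Bound

**Proof of Lemma 2.** On $S_0$, the score has conditional mean zero and conditional variance $(N-1)\rho I_\rho(\eta_i)$. So $dE(\eta_i^*-\eta_i)^2\to\bar v$, and it suffices to show
$$E\big[(T-\eta_i)\,\xi_i/I_\rho(\eta_i);\ \eta_i\in S_0\big]\to\bar v.\tag6$$

Take $h\in C_c^1(S_0)$ and put $k=h/f_\eta$. Given everything except $\eta_i$ and the links of $i$, the likelihood of those links is absolutely continuous in $\eta_i$ near the support of $h$. Its score is $\xi_i$. Integration by parts gives
$$E[(T-\eta_i)k(\eta_i)\xi_i]=\int h-\int h'(x)E[T-x\mid\eta_i=x]\,dx=\int k\,d\mu+O(\delta),$$
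because $h'/f_\eta$ is bounded.

By the Cauchy–Schwarz inequality, replacing $k$ by $1/I_\rho$ changes each side by at most $C\{\int_{S_0}(k-1/I_\rho)^2I_\rho\,d\mu\}^{1/2}$. Expanding the square shows that this integral converges to $\int_{S_0}(k-1/I)^2I\,d\mu$. The functions $k$ are dense in $L^2(S_0,I\,d\mu)$, which contains $1/I$. So this limit can be made arbitrarily small, and (6) follows. ∎

### 9.4 Convergence of the Type Averages

**Proof of Lemma 3.** Fix a fold $A$. The arguments hold along any sequence of folds, so the bounds are uniform. Let $\mathcal F$ be generated by the coefficients of the individuals outside $A$ and the links among them. The labels are $\mathcal F$-measurable. Given $\mathcal F$, the vectors $(\eta_i,(g_{ij})_{j\notin A})$, $i\in A$, are i.i.d. Put $N'=N-\#A$, so that $N'/N\to1$.

**(a)** Given $\mathcal F$, the $K$ expected counts are nondecreasing in $\eta_i$ and sum to at most $d$. After rounding, they take $O(K^2\sqrt d)$ values as $\eta_i$ varies. By Bernstein's inequality, with probability tending to one, all counts in all folds lie within $C\sqrt d\log N$ of their expectations. Hence
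$$N_T\le CK^3\sqrt N\,(CK^2\log N)^K=N^{1/2+o(1)}.$$

**(b)** I first construct nearly efficient functions of $\mathcal F$ and the type. They may depend on the true model.

*Step 1: weighted degrees.* Given $\eta_j=y$, the variable $\deg_j$ is binomial with $N(1-o(1))$ trials and success probability $\rho m(y)$. So $D/(d\sqrt K)$ times the label converges to $m(y)$ in probability, uniformly in $y$. Inverting $m$ gives a function $y_j\in\mathcal X$ of the label such that $y_j\to y$ in the same sense.

For a continuous $w:\mathcal X\to(0,\infty)$ and $i\in A$, put
$$Y_w=\frac1{N'\rho}\sum_{j\notin A}w(y_j)g_{ij},\qquad M_w(x)=\frac1{N'}\sum_{j\notin A}w(y_j)F(x+\eta_j).$$
Using the rounded counts gives a function $Y'_w$ of the type with $|Y'_w-Y_w|\le C_w\delta/K$. Let $\tau_w=\sup\{x\in\mathcal X:M_w(x)\le Y_w'\}$, with $\tau_w=\inf S$ if this set is empty.

When (4) holds for the other folds, integrating it against $dF$ gives
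$$M_w(x')-M_w(x)\ge(\min w)\{c_1(x'-x)/2-\ell\}\qquad\text{for }x<x'\text{ in }\mathcal X.$$
Then $|\tau_w-\eta_i|\le C_w(|Y'_w-M_w(\eta_i)|+\ell)$. A centred sum of independent bounded terms with total variance $O(d)$ has fourth moment $O(d^2)$. Therefore
$$E[(\tau_w-\eta_i)^4\mid\eta_i]\le C_w\delta^4.\tag7$$

*Step 2: their precision.* Fix $\eta_i=x\in S$, write $\sigma^2=F(1-\rho_\infty F)$, and define
$$\Gamma_w(x)=\int(wf_\eta)(z-x)\,dF(z),\qquad\Omega_w(x)=\int w(y)^2\sigma^2(x+y)\,\mu(dy),\qquad v_w=\frac{\Omega_w}{\Gamma_w^2}.$$
By the Lindeberg theorem applied given $\mathcal F$, the variable $(Y'_w-M_w(x))/\delta$ is asymptotically $N(0,\Omega_w(x))$.

For $t>0$, consider $\{M_w(x+t\delta)-M_w(x)\}/\delta$. The increments of $F$ in it lie in $[0,1]$ and have mean $O(t\delta)$, since $f_\eta$ is bounded. So replacing $w(y_j)$ by $w(\eta_j)$ changes it by $o_p(1)$. After the replacement, its variance is $O(1/(N\delta))=o(1)$, and its mean is
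$$\int\frac1\delta\int_{z-x-t\delta}^{z-x}(wf_\eta)(y)\,dy\ dF(z).$$
By Fatou's lemma and Assumption 1.2, this mean has lower limit at least $t\Gamma_w(x)$. The same holds for increments to the left.

The event $\tau_w>x+t\delta$ implies $Y'_w\ge M_w(x+t\delta)$, and $\tau_w<x-t\delta$ implies $Y_w'<M_w(x-t\delta)$. So the tails of $(\tau_w-x)/\delta$ are asymptotically bounded by those of $N(0,v_w(x))$. With (7), this gives
$$\limsup\ d\,E[(\tau_w-\eta_i)^2\mid\eta_i=x]\le v_w(x).\tag8$$

*Step 3: the best weight.* I claim that $\inf_wv_w=1/I$ almost everywhere on $S$. For $x\in S_0$, use the Cauchy–Schwarz inequality, and let $w$ approach $(f/\sigma^2)(x+\cdot)$ in $L^2(\mu)$.

For $x\in S_\infty$, suppose that the infimum is positive. Then $\Gamma_w(x)\le C\|w\|_{L^2(\mu)}$ for positive continuous $w$. The bound extends to all continuous $w$, because $|\Gamma_w|\le\Gamma_{|w|}$. By the Riesz representation theorem, $dF(x+\cdot)$ has on $S$ a Lebesgue density belonging to $L^2(\mu)$. Since $f_\eta$ is locally bounded below on $S$, the set $x+S$ misses $\Sigma$. This contradiction proves the claim.

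A countable family of weights attains the same infimum, and each $v_w$ is bounded. Given $\kappa>0$, dominated convergence lets us pass to finitely many weights. Approximating the sets on which each is best, we can divide $\mathcal X$ into finitely many intervals and assign a weight $w_x$ to each, so that $\int v_{w_x}(x)\mu(dx)\le\bar v+\kappa$.

Let $\tau_1$ be the statistic for $w\equiv1$, and let $\tau$ use the weight of the interval containing $\tau_1$. With probability tending to one, that interval also contains $\eta_i$. By (7) and (8),
$$\limsup\ d\,E(\tau-\eta_i)^2\le\bar v+\kappa.$$

*Step 4: the type averages.* Let $T_i$ and $V_i$ be the mean and variance of $\eta_i$ given $\mathcal F$ and the type of $i$. The mean squared error of $T_i$ is at most that of $\tau$, for every $\kappa$. So Lemma 2 gives $E(T_i-\eta_i^*)^2=o(\delta^2)$.

Let $n_i$ be the number of individuals of the type of $i$. Given $\mathcal F$ and all types in $A$, the coefficients in $A$ are independent. Thus
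$$E(\theta_i-T_i)^2=E[V_i/n_i]\le\{EV_i^2\cdot E(1/n_i)\}^{1/2}.$$
By (7), $EV_i^2=O(\delta^4)$. Moreover, $E(1/n_i)$ is the expected number of types in $A$ divided by $\#A$, which vanishes by (a). This proves the first assertion of (b).

Finally, $\tau_1$ is constant on types, and averaging within types contracts fourth powers. So $Ee_i^4\le16E(\tau_1-\eta_i)^4=O(\delta^4)$.

**(c)** Let $W_i$ be $(\eta_i^*-\eta_i)/\delta$ with the terms $j\in A$ omitted from the score. The omitted part has second moment $O(1/K)$. Given $(\mathcal F,\eta_i)$, the law of $W_i$ converges in probability to $N(0,1/I(\eta_i))$. Lindeberg's condition holds on $S_0$ because $f(\eta_i+\cdot)\in L^2(\mu)$ and $d\to\infty$.

Apply the randomised probability integral transform to this conditional law, followed by the normal quantile function. This yields variables $\zeta_i$ such that $(\eta_i,\zeta_i)$, $i\in A$, are i.i.d. with law $\mu\otimes N(0,1)$, and
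$$W_i-\zeta_i/\sqrt{I(\eta_i)}\to0$$
in probability. Since $EW_i^2\to\bar v$, the convergence also holds in mean square. The law of large numbers in each fold gives (c).

**(d)** Put $\eta_i^\circ=\eta_i+\delta\zeta_i/\sqrt{I(\eta_i)}$. By the above, $E(\theta_i-\eta_i^\circ)^2=o(\delta^2)$. The density of $\eta_i^\circ$ is at least $f_\eta$ on $S_\infty$. On $S_0$ its lower limit is at least $f_\eta$, by Fatou's lemma and the continuity of $I$ and $f_\eta$. So the law of $\eta_i^\circ$ converges to $\mu$ in total variation.

Divide $\mathcal X$ into $O(K/\delta)$ cells of length at most $\delta/K$, and treat its complement as one more cell. The expected $\ell^1$ distance between the cell frequencies of $(\eta_i^\circ)_{i\in A}$ and the cell masses under $\mu$ is at most
$$o(1)+C\{K/(\delta\,\#A)\}^{1/2}=o(1).$$
A maximal coupling of the cells, and Markov's inequality for the average over folds, give (d). ∎

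### 9.5 Convergence of the Objective Function

**Proof of Lemma 4.** Work on $\mathcal A\cap\{N_T\le N^{0.6}\}$. Put $\Delta_a=r_a(\theta)-r_a(\phi)$ and $\|\Delta\|^2=\mathbb E_N\Delta_a^2$. The value $\Delta_a$ depends only on the two types in $a$.

With $u=s_\theta(\phi-\tilde\theta)$, the vectors $\phi$ and $\theta+u$ order pairs identically. So $\chi_{ab}\ne0$ implies $|\eta_b-\theta_a|\le|u_a|+|u_b|+|e_b|$. By (5) and Lemma 3(b),
$$\|\Delta\|\le C\|\phi-\tilde\theta\|+O_p(\delta).\tag9$$

*Step 1: sampling noise.* Condition on the coefficients and on all links between folds. This fixes the types and $\theta$, while the links within folds remain independent. The array $\Delta$ is determined by the signs of at most $N_T^4$ linear forms on $\mathbb R^{N_T}$. It therefore takes at most $(2N_T^4+1)^{N_T}\le\exp(N^{2/3})$ values for large $N$.

For each value, $\mathbb E_N[(g_a/\rho-F(\eta_a))\Delta_a;\ i\ne j]$ is a sum of independent centred terms. They are bounded by $CK\delta^2/N$ and have total variance at most $CK\delta^2\|\Delta\|^2/N$. By Bernstein's inequality and a union bound, with probability tending to one, all these sums are at most
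$$C\big\{(KN^{-1/3})^{1/2}\,\delta\|\Delta\|+KN^{-1/3}\delta^2\big\}$$
in absolute value. The Cauchy–Schwarz inequality over types bounds the diagonal part $\mathbb E_N[|\Delta_a|;\ i=j]$ by $C\sqrt{KN_T}\,\|\Delta\|/N$. Hence, uniformly in $\phi$,
$$\rho^{-1}\{Q(\theta)-Q(\phi)\}=\mathbb E_N[F(\eta_a)\Delta_a]+o_p(\delta)(\|\Delta\|+\delta).\tag{10}$$

Fix $\kappa>0$ and choose $M\ge1$ with $\int(f-M)_+\le\kappa$. Write $F=F_1+F_2$, where $F_1(v)=\int_{-\infty}^v\min(f,M)$. Both $F_2$ and $F_1-G$ are nondecreasing. For any array $y_a$, symmetry gives
$$\mathbb E_N[y_ar_a(\phi)]=\tfrac12\mathbb E_N[(y_a-y_b)\operatorname{sgn}(\phi_a-\phi_b)].\tag{11}$$

*Step 2: the Lipschitz part.* By (11), $\mathbb E_N[F_1(\theta_a)\Delta_a]\ge R(\phi)/2$. To replace $\theta_a$ by $\eta_a$, write $F_1=F_3+F_4$ on $\mathcal V$, with $F_3$ twice continuously differentiable and $\int_{\mathcal V}(F_4')^2\le\kappa^2$.

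In the Taylor expansion of $F_3(\eta_a)$ around $\theta_a$, the linear term contributes nothing:
$$\mathbb E_N[F_3'(\theta_a)(e_i+e_j)\Delta_a]=0,$$
because $e$ sums to zero within each type. By Lemma 3(b), the remainder contributes $O_p(\delta^2)\|\Delta\|$. For $F_4$,
$$\{F_4(\eta_a)-F_4(\theta_a)\}^2\le|e_a|\int_{\mathcal V}1\{|z-\eta_a|\le|e_a|\}\,F_4'(z)^2\,dz.$$
Arguing as for (5), the average of the right side is at most $C\kappa^2(\|e\|+\ell)^2$. Thus
$$\mathbb E_N[F_1(\eta_a)\Delta_a]\ge\tfrac12R(\phi)-\{C\kappa(\|e\|+\ell)+o_p(\delta)\}\|\Delta\|.\tag{12}$$

*Step 3: the irregular part.* By (11), $\mathbb E_N[F_2(\eta_a)r_a(\phi)]$ is maximised over all vectors at $\phi=\eta$. Therefore
$$\mathbb E_N[F_2(\eta_a)\Delta_a]\ge\mathbb E_N[F_2(\eta_a)\{r_a(\theta)-r_a(\eta)\}]\ge-2\int p(z)\,dF_2(z),$$
where $p(z)=\mathbb P_N(\eta_b<z\le\eta_a,\ \theta_a\le\theta_b)$.

On the event defining $p(z)$, let $i$ have the largest $|e_i|$ among the four individuals. Then $\eta_a$ and $\eta_b$ both lie within $4|e_i|$ of $z$. Apply (4) to the partner of $i$ and to one member of the other pair, and sum over the four possible positions of $i$. This gives
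$$p(z)\le\frac CN\sum_i(|e_i|+\ell)^2\,1\{\operatorname{dist}(\eta_i,z-S)\le4|e_i|\}.$$

The absolutely continuous part of $dF_2$ has mass at most $\kappa$, so it contributes at most $C\kappa(\|e\|+\ell)^2$. The function $p$ vanishes outside the interior of $\mathcal V$. In that interior, the singular part of $dF_2$ is carried by $\Sigma$. It therefore contributes at most
$$C\ell^2+\frac CN\sum_ie_i^2\,1\{\operatorname{dist}(\eta_i,\Sigma-\bar S)\le4|e_i|\}.$$
This has expectation $o(\delta^2)$. For $\eta_i\in S_\infty$ we have $e_i=\eta_i^*-\theta_i$, and Lemma 3(b) applies. For $\eta_i\in S_0$ the distance is positive, so the indicator tends to zero in probability, while $Ee_i^4=O(\delta^4)$. In words, the individuals affected by a jump of $F$ are those whom the types locate faster than the parametric rate.

Combine these bounds with (9), (10) and (12). Since $\kappa$ is arbitrary, the lemma follows. ∎

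### 9.6 From Ranks to Coefficients

**Proof of Lemma 5.** Outside events of arbitrarily small limiting probability, the event $\mathcal A$ and the property in Lemma 3(d) hold, and all stochastic bounds hold with deterministic constants and null sequences. It suffices to treat an arbitrary sequence of such samples. In particular, $\|\phi\|_\infty\le C$, $R(\phi)=o(\epsilon^2)$ and $N^{-1}\sum_i e_i^4\le C\delta^4$.

Draw a fold with probability proportional to its size. Within it, draw independent copies $(i,X)$ and $(j,Y)$ of the coupling in Lemma 3(d). All probabilities below refer to these draws. The pair $a=(i,j)$ has law $\mathbb P_N$. In every fold, $Z=X+Y$ has the bounded density $q=f_\eta*f_\eta$, which is positive on $S+S$.

Choose a positive $\gamma=o(\epsilon)$ such that $R(\phi)=o(\gamma^2)$ and the event $\mathcal E=\{|\theta_a-Z|\le\gamma\}$ has probability tending to one.

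*Step 1: the fitted index is nearly a function of $Z$.* In this step, $(a,Z)$ and an independent copy $(b,Z')$ are each conditioned on $\mathcal E$. Put
$$U=E[\operatorname{sgn}(Z-Z')\mid Z],\qquad U^*=E[\operatorname{sgn}(\phi_a-\phi_b)\mid a].$$
Then $U$ is uniform on $[-1,1]$. Also, $U^*$ is strictly increasing in $\phi_a$. So $\phi_a=\Psi(U^*)$ for a nondecreasing function $\Psi$ on $\mathbb R$ bounded by $C$.

If $|Z-Z'|>3\gamma$, then $\theta_a-\theta_b$ has the sign of $Z-Z'$, and $|G(\theta_a)-G(\theta_b)|\ge\gamma\,\omega(Z)$, where
$$\omega(z)=\gamma^{-1}\min\{G(z+2\gamma)-G(z+\gamma),\ G(z-\gamma)-G(z-2\gamma)\}.$$
Consequently, $|U-U^*|\le C\gamma+CR_a/(\gamma\,\omega(Z))$. For almost every $z\in\mathcal V$, we have $\omega(z)\to G'(z)>0$. So $|U-U^*|\le C\gamma$ with probability tending to one.

Monotonicity gives $E[\Psi(U+C\gamma)-\Psi(U-C\gamma)]=O(\gamma)$. Writing $H(Z)=\Psi(U)$ and removing the conditioning, we obtain
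$$\phi_i+\phi_j=H(X+Y)+o_p(\epsilon).\tag{13}$$

*Step 2: that function is affine.* By Fubini's theorem, (13) remains true given a suitable fold, and also given that fold and a suitable value $(j_0,y_0)$ of $(j,Y)$. In that fold, $\phi_i=h(X)+o_p(\epsilon)$, where $h(x)=H(x+y_0)-\phi_{j_0}$. Hence $h(X)+h(Y)-H(X+Y)=o_p(\epsilon)$.

Lemma 1, applied to $h/\epsilon$, gives $H(Z)=\alpha Z+2\beta+o_p(\epsilon)$. The numbers $\alpha,\beta$ are bounded because $H$ is. The law of $Z$ is the same in all folds, so $\phi_a=\alpha\theta_a+2\beta+o_p(\epsilon)$ unconditionally.

Draw a third member $l$ of the same fold and use the identity
$$2x_i=(x_i+x_j)+(x_i+x_l)-(x_j+x_l).\tag{14}$$
It gives $\phi_i=\alpha\theta_i+\beta+o_p(\epsilon)$. Since $\phi$ is bounded and standardised, $\alpha^2\sigma_\eta^2\to1$. If $\alpha$ were negative along a subsequence, $R(\phi)$ would tend to $2E|G(Z)-G(Z')|>0$ along it. Thus $\alpha\to1/\sigma_\eta$.

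Put $\psi=(\phi-\beta)/\alpha$ and $u=\psi-\theta$. The vector $\psi$ orders pairs as $\phi$ does, $u$ is bounded, and $u_i=o_p(\epsilon)$. It remains to turn this into a mean square bound.

*Step 3: regular pairs.* Enlarge $\gamma=o(\epsilon)$ so that
$$\mathcal E'=\{|\theta_b-Z'|\le\gamma,\ |\psi_b-Z'|\le\gamma\}$$
has probability tending to one. Let $q_N\le q$ be the subdensity of $Z'$ on $\mathcal E'$. Then $\int(q-q_N)\to0$.

Fix $\kappa\in(0,1)$. For $c>0$, define
$$\mathcal B=\{z\in S+S:\ \min(q_N(z),G'(z))<c\},$$
$$\mathcal G=\big\{v:\ [v-2c,v+2c]\subset S+S,\ \ |\mathcal B\cap[v-s,v+s]|\le\kappa s/32\ \text{ for all }s>0\big\}.$$
As $c\to0$, $\limsup_N|\mathcal B|\to0$. By the Hardy–Littlewood maximal inequality, the second condition in $\mathcal G$ fails on a set of measure at most $C|\mathcal B|/\kappa$. Since $S+S$ is bounded and open, we can fix $c=c(\kappa)$ so that, for large $N$,
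$$|(S+S)\setminus\mathcal G|\le1/(40\|f_\eta\|_\infty).$$

Call $a=(i,j)$ *regular* if $\eta_a$ is within $\delta$ of some $v\in\mathcal G$. Cover $S$ by $O(1/\delta)$ disjoint intervals of length $\delta$. If $(i,j)$ is not regular, the interval $J$ containing $\eta_j$ satisfies $(\eta_i+J)\cap\mathcal G=\emptyset$. Since $\eta_i+S\subset S+S$, such intervals have total $\mu$-mass at most $1/40$. By (4), for large $N$, *every* individual forms regular pairs with at least nine tenths of its fold.

*Step 4: the error on regular pairs.* Let $a$ be regular and put $t_a=\delta+|e_i|+|e_j|$, so that $|\theta_a-v|\le t_a$. I claim that, for large $N$,
$$u_a^2\le C_\kappa(R_a+t_a^4)+(\kappa t_a+9\gamma)^2.\tag{15}$$
This is immediate if $t_a>c$ or $|u_a|\le\kappa t_a+9\gamma$. Otherwise suppose that $u_a>0$, the other sign being symmetric.

Put $\lambda=\min(u_a,c)$. Then $\lambda\ge\max(\kappa t_a,9\gamma)$. The interval $[\theta_a,\theta_a+\lambda]$ lies within distance $t_a+\lambda\le\min(2c,2\lambda/\kappa)$ of $v$. So it is contained in $S+S$ and meets $\mathcal B$ in measure at most $\lambda/16$.

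Hence, with probability at least $c\lambda/4$, the event $\mathcal E'$ occurs and $Z'\in[\theta_a+\lambda/4,\ \theta_a+3\lambda/4]$. In that case $\theta_b\ge\theta_a+\lambda/8$ but $\psi_b<\psi_a$. So $\chi_{ab}=2$ and $G(\theta_b)-G(\theta_a)\ge c\lambda/16$. Thus $R_a\ge c^2\lambda^2/32$. As $u$ is bounded, (15) follows.

*Step 5: conclusion.* For every $i$, at least seven tenths of the choices of $(j,l)$ in its fold make all three pairs in (14) regular. Squaring (14) for $x=u$ and averaging over those choices gives
$$\|u\|^2\le C\,\mathbb E_N[u_a^2;\ a\text{ regular}]\le C_\kappa\{R(\phi)+\delta^4\}+C\kappa^2\delta^2+C\gamma^2.$$
Since $\kappa$ is arbitrary and $\delta\le\epsilon$, we have $\|u\|=o(\epsilon)$. Finally, $\phi=\tilde\psi$ and $s_\theta\to\sigma_\eta$, so $\|\phi-\tilde\theta\|\le2\|u\|/s_\theta=o(\epsilon)$. ∎

### 9.7 Asymptotic Distribution

**Proof of Corollary 1.** (a) Because of the random renumbering, the summands in Theorem 2 are exchangeable. So, for each fixed $i$,
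$$\hat\eta_i-\tilde\eta_i=(\eta_i^*-\eta_i)/s_\eta+o_p(\delta).$$
Condition on $\eta_1,\dots,\eta_n$ and drop the negligible terms with $j\le n$. The scores of the individuals with coefficients in $S_0$ then form a sum of i.i.d. centred vectors with uncorrelated coordinates. Lindeberg's condition holds as in Lemma 3(c). This gives the first limit, and the delta method gives the second.

(b) Combine Theorem 2 with Lemma 3(c).

(c) Suppose that $d\|T-\tilde\eta\|^2\le v$ with probability tending to one. Put $T_i'=\bar\eta_{-i}+s_{-i}T_i$, using the mean and standard deviation of the other coefficients. These differ from $\bar\eta$ and $s_\eta$ by $O_p(1/N)$, uniformly in $i$. Hence $d\|T'-\eta\|^2\le\sigma_\eta^2v+o_p(1)$.

Let $T_i''$ be the projection of $T_i'$ onto $\mathcal X\cap[\tau_1-M\delta,\tau_1+M\delta]$, where $\tau_1$ is the statistic of individual $i$ in (7) with $w\equiv1$. Then $E(T_i''-\eta_i)^4=O(\delta^4)$, and
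$$(T_i''-\eta_i)^2\le(T_i'-\eta_i)^2+4(\tau_1-\eta_i)^2\,1\{|\tau_1-\eta_i|>M\delta\}.$$
It follows that $\limsup d\,E\|T''-\eta\|^2\le\sigma_\eta^2v+C/M^2$. By Lemma 2, the left side is at least $\bar v$. Letting $M\to\infty$ gives $v\ge\bar v/\sigma_\eta^2$. ∎
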